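\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\eps}{\varepsilon}
\newcommand{\RMax}{\mathrm{RMax}}
\newcommand{\RMin}{\mathrm{RMin}}
\newcommand{\VMax}{\mathrm{VMax}}
\newcommand{\norm}[1]{\lVert #1\rVert_\infty}

\title{One Inequality for the Value Loss of State-Action Abstractions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An agent that coarsens both its states and its actions may lose the ability to
behave well. The main result of Abel's \emph{A Theory of Abstraction in
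Reinforcement Learning} bounds this loss for four classes of state-action
abstraction. In this paper, I derive all four bounds from one inequality, which is
proved by expanding a Bellman equation once at a worst pair of states. The argument
uses no induction or limit, never solves an abstract decision process, and imports
no theorem on homomorphisms. I then use the same pair of states to recover a
sharper bound of Lobel and Parr and to find the exact worst case for the
homomorphism class. Lastly, I revisit the dissertation's companion theorem on state
abstraction and correct one of its bounds.
\end{abstract}

\section{Introduction}

Suppose you deliver parcels in a large city. You think in districts rather than
street corners, and you know a few routes through each district. On entering a
district you choose a route, and you follow it until you reach the next one. This
saves a great deal of thought. However, each route is slightly imperfect, and a
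day's work crosses many districts. The question is then:
\begin{center}
\emph{How much can an agent lose overall when its abstraction is accurate locally?}
\end{center}

Abel's dissertation \cite{abel2022} gives an answer for four meanings of
``accurate.'' This is Theorem~9.1 there, which is labelled the Main Result and was
first published with Umbanhowar, Khetarpal, Arumugam, Precup, and Littman
\cite{abel2020}. Three of its bounds rest on an induction over the number of options
executed, followed by a limit. The fourth is obtained by translating the problem into
the language of approximate homomorphisms and quoting the main theorem of Ravindran
and Barto \cite{rb}.

\paragraph{Contributions.}
I show that all four bounds are cases of one inequality. The idea is to compare the
optimal policy \emph{in one state} with the agent's policy \emph{in an equivalent
state}, and to inspect only the pair where the gap is largest. When equivalent means
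equal, we obtain the first three bounds. When it means lying in the same abstract
state, we obtain the fourth.

Section~\ref{sec:background} gives definitions and prior work.
Section~\ref{sec:analysis} states the theorem and contains its entire proof.
Section~\ref{sec:extensions}, on which that proof does not depend, sharpens the
bounds and treats Theorem~3.1 of the dissertation.

\section{Background}
\label{sec:background}

\subsection{Reinforcement Learning}

Fix a finite Markov decision process (MDP) with states $\cS$, actions $\cA$,
transitions $T(s'\mid s,a)$, discount $\gamma\in[0,1)$, and expected rewards
$R(s,a)\in[0,\RMax]$. (Remark~\ref{rem:signed} treats signed rewards.) Let
$\VMax=\RMax/(1-\gamma)$. Policies are stationary and may be randomized. I write
$V^\pi$ for the value function of $\pi$, and $V^*$, $Q^*$ for the value and
action-value functions of an optimal policy $\pi^*$. Thus
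$0\le V^\pi\le V^*\le\VMax$.

For a matrix $P$, let $Pf(s)=\sum_{s'}P(s,s')f(s')$. A set in place of a next state,
as in $T(B\mid s,a)$, indicates a sum over that set. A distribution in place of an
action indicates an average.

\subsection{State-Action Abstraction}

The following definitions are from \cite[Chapter 9]{abel2022}. A \emph{state
abstraction} is a surjection $\phi:\cS\to\cS_\phi$. I identify each abstract state
with its preimage $B\subseteq\cS$ and call it a \emph{cluster}.

\begin{definition}
A \textbf{$\phi$-relative option} $o$ for a cluster $B$ may start anywhere in $B$,
and follows a policy $\pi_o$ until it first leaves $B$. The option for $B$ that
follows $\pi^*$ is denoted $o_B^*$.
\end{definition}

Let $\cO_\phi$ be a set of such options, with at least one for every cluster. An
\emph{abstract policy} $\mu$ selects an option $\mu(B)\in\cO_\phi$ for each cluster
$B$. Its \emph{grounding} $\mu^\Downarrow$ is the policy that agrees with
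$\pi_{\mu(B)}$ on each $B$.

\begin{definition}
The \textbf{value loss} of $(\phi,\cO_\phi)$ is
$L(\phi,\cO_\phi)=\min_\mu\norm{V^*-V^{\mu^\Downarrow}}$.
\end{definition}

Start an option $o$ in $s$. Let $K\in\{1,2,\dots,\infty\}$ be its duration, and let
$p(s',k\mid s,o)$ be the probability that it ends in $s'$ with $K=k$. Its
\emph{multi-time model} \cite{sps} is
\[
R_o(s)=\mathbb{E}\Big[\sum_{0\le i<K}\gamma^iR(s_i,a_i)\Big],
\qquad
T_o(s,s')=\sum_{k\ge1}\gamma^k\,p(s',k\mid s,o).
\]
The value of running $o$ and acting optimally afterward is
$Q^*(s,o)=R_o(s)+T_oV^*(s)$.

\subsection{Prior Work}

\paragraph{Loss bounds by contraction.}
It is classical to name the largest error $D$, prove $D\le\eps+\gamma D$, and
rearrange. See Singh and Yee \cite{sy}, and see Hutter \cite[Lemma 8]{hutter}, who
uses the device in state aggregation to avoid truncations and limits. When its
equivalence relation is equality, Lemma~\ref{lem:pair} below is exactly this
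argument, and I claim no novelty for that case. What I add is the form for pairs of
states, under which the homomorphism bound has the same proof as the other three.

\paragraph{Homomorphisms and bisimulation.}
The theorem of Ravindran and Barto \cite{rb} belongs to a line of work that goes back
to Whitt \cite{whitt}. The shortest argument I know for bounds of this kind is the
one in Jiang's notes \cite{jiang}. It takes the value function of the abstract MDP,
lifts it to the ground states, and compares it first with $V^*$ and then with the
value of the grounded policy. The proof below needs one comparison and no abstract
value function. Comparing two states through their rewards and successors is also the
idea behind bisimulation metrics \cite{fpp,tpp}, though here no metric has to be
constructed.

\paragraph{Later work on $\phi$-relative options.}
The closest later work is that of Lobel and Parr \cite{lp}. They improve the second of
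the four bounds by tracking the overlap of two state distributions through all time
steps and summing a series. Section~\ref{sec:sharp} borrows their idea of overlap, but
needs it for one step only. Cipollone, Iocchi, and Leonetti \cite{cil} prove
near-optimality of $\phi$-relative options under a different hypothesis, called
realizability.

\section{Analysis}
\label{sec:analysis}

\subsection{Four Classes of Abstraction}

Each of the first three classes asks that every cluster $B$ have an option
$o\in\cO_\phi$ satisfying the stated condition for all $s\in B$, $s'\in\cS$, and
$k\ge1$.

\paragraph{Similar $Q^*$-functions ($\cO_{\phi,Q^*_\eps}$).}
$|Q^*(s,o^*_B)-Q^*(s,o)|\le\eps_Q$.

\paragraph{Similar models ($\cO_{\phi,M_\eps}$).}
$|R_{o^*_B}(s)-R_o(s)|\le\eps_R$ and $|T_{o^*_B}(s,s')-T_o(s,s')|\le\eps_T$.

\paragraph{Similar $k$-step distributions ($\cO_{\phi,\tau}$).}
$|p(s',k\mid s,o^*_B)-p(s',k\mid s,o)|\le\tau$. As in \cite{abel2022}, this class is
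considered in \emph{goal-based} MDPs: any action in a goal state pays $1$ and ends the
episode, all other rewards are $0$, and each goal state is a cluster by itself.

\paragraph{Approximate homomorphisms ($\cO_{\phi,H}$).}
Fix weights $w(s)\ge0$ that sum to $1$ on each cluster, and let
\[
R_\phi(B,o)=\sum_{s\in B}w(s)R(s,\pi_o(s)),
\qquad
T_\phi(B'\mid B,o)=\sum_{s\in B}w(s)T(B'\mid s,\pi_o(s)).
\]
This class asks that, for every abstract policy $\mu$, cluster $B$, state $s\in B$,
and action $a$,
\begin{equation}\label{eq:hom}
|R(s,a)-R_\phi(B,\mu(B))|\le\eps_r,
\qquad
\sum_{B'}\big|T(B'\mid s,a)-T_\phi(B'\mid B,\mu(B))\big|\le\eps_p.
\end{equation}

\subsection{Main Result}

\begin{theorem}[Theorem 9.1 of \cite{abel2022}]\label{thm:main}
For every $\phi$,
\begin{align}
L(\phi,\cO_{\phi,Q^*_\eps})&\le\frac{\eps_Q}{1-\gamma},\label{eq:Q}\\
L(\phi,\cO_{\phi,M_\eps})&\le\frac{\eps_R+|\cS|\eps_T\RMax}{(1-\gamma)^2},\label{eq:M}\\
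L(\phi,\cO_{\phi,\tau})&\le\frac{\tau\gamma|\cS|}{(1-\gamma)^2},\label{eq:tau}\\
L(\phi,\cO_{\phi,H})&\le\frac{2}{1-\gamma}
  \Big(\eps_r+\frac{\gamma\RMax}{1-\gamma}\,\frac{\eps_p}{2}\Big).\label{eq:H}
\end{align}
Bound \eqref{eq:tau} is for goal-based MDPs, and the others are for all finite MDPs.
\end{theorem}

Call $(r,P)$ a \emph{model} of a policy $\pi$ if $P$ is a nonnegative matrix with row
sums at most $\gamma$ and
\[
V^\pi=r+PV^\pi .
\]
Splitting the return after one step gives the \emph{one-step model},
$r(s)=R(s,\pi(s))$ and $P(s,s')=\gamma T(s'\mid s,\pi(s))$. Splitting it at the first
exit from the current cluster gives the \emph{option model}, $r(s)=R_o(s)$ and
$P(s,s')=T_o(s,s')$, where $o$ follows $\pi$ in the cluster of $s$. The row sums of
the latter are $\mathbb{E}[\gamma^K]\le\gamma$.

\begin{lemma}[Worst pair]\label{lem:pair}
Let $(r^*,P^*)$ and $(r,P)$ be models of $\pi^*$ and $\pi$. Let $\sim$ be an
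equivalence relation on $\cS$, and let $U(t)=\max_{s\sim t}V^*(s)$. Then
\[
\norm{V^*-V^\pi}\le\max_{s\sim t}\frac{G(s,t)}{1-\gamma},
\qquad\text{where}\quad
G(s,t)=r^*(s)-r(t)+P^*U(s)-PU(t).
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:pair}]
Choose $s\sim t$ to maximize $D=V^*(s)-V^\pi(t)$. Then
$V^\pi\le V^*\le U\le V^\pi+D$ in every state. Hence $\norm{V^*-V^\pi}\le D$, and
\[
D=r^*(s)-r(t)+P^*V^*(s)-PV^\pi(t)\le G(s,t)+\gamma D.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For the first three classes, let $\mu$ select in each cluster the option $o$ that the
class provides. Apply the lemma to $\pi=\mu^\Downarrow$, with the option models and
with $\sim$ equality. Then $U=V^*$, so for $s\in B$,
\[
G(s,s)=Q^*(s,o^*_B)-Q^*(s,o)
=R_{o^*_B}(s)-R_o(s)+\sum_{s'}\big(T_{o^*_B}(s,s')-T_o(s,s')\big)V^*(s').
\]
\begin{itemize}
\item With similar $Q^*$-functions, $G\le\eps_Q$.
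\item With similar models,
$G\le\eps_R+|\cS|\eps_T\VMax\le(\eps_R+|\cS|\eps_T\RMax)/(1-\gamma)$.
\item With similar $k$-step distributions, the rewards cancel: both options earn $1$
if $s$ is a goal, and otherwise $B$ contains no goal and both earn $0$. Since
$0\le V^*\le1$, we get
$G\le|\cS|\sum_{k\ge1}\gamma^k\tau=\tau\gamma|\cS|/(1-\gamma)$.
\end{itemize}

For the fourth class, take any $\mu$. Apply the lemma to $\pi=\mu^\Downarrow$, with the
one-step models and with $s\sim t$ meaning $\phi(s)=\phi(t)$. Now $U$ takes a single
value $U(B')\in[0,\VMax]$ on each cluster $B'$. For $s\sim t$, put
$d(B')=T(B'\mid s,\pi^*(s))-T(B'\mid t,\pi(t))$. By \eqref{eq:hom} and the triangle
inequality, $r^*(s)-r(t)\le2\eps_r$ and $\sum_{B'}|d(B')|\le2\eps_p$. The entries of
$d$ sum to zero, so the positive ones sum to at most $\eps_p$. Therefore
\[
G(s,t)\le2\eps_r+\gamma\sum_{B'}d(B')U(B')\le2\eps_r+\gamma\eps_p\VMax .
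\]
Dividing the four estimates of $G$ by $1-\gamma$ gives \eqref{eq:Q}--\eqref{eq:H}.
\end{proof}

The fourth class shows why pairs are useful. Condition \eqref{eq:hom} controls which
cluster the agent enters next, but not where in that cluster it lands. It can thus be
applied only to functions that are constant on clusters. The usual argument obtains
such a function by solving the abstract MDP. Once we maximize over pairs, the
clusterwise maximum of $V^*$ serves instead.

\section{Extensions}
\label{sec:extensions}

\subsection{Sharper Bounds}
\label{sec:sharp}

The proof above charges twice for probability mass on which the two models disagree,
once in $G$ and once in $\gamma D$. Following Lobel and Parr \cite{lp}, we can remove
the second charge by separating out the mass that the models share.

\begin{theorem}\label{thm:sharp}
In the setting of Lemma~\ref{lem:pair}, suppose that $V^*\le c$ and that, for all
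$s\sim t$,
\[
r^*(s)-r(t)\le\eps,
\qquad
\sum_C\max\{0,\,P^*(s,C)-P(t,C)\}\le\delta,
\]
where $C$ ranges over the equivalence classes. Then
$\norm{V^*-V^\pi}\le(\eps+\delta c)/(1-\gamma+\delta)$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Take the worst pair $s\sim t$ and its gap $D\in[0,c]$. Let
$m_C=\min\{P^*(s,C),P(t,C)\}$ and $x=\sum_C(P^*(s,C)-m_C)$, so that $x\le\delta$ and
$\sum_Cm_C\le\gamma-x$. On $C$ we have $V^*\le U(C)\le c$ and
$V^\pi\ge\max\{0,U(C)-D\}$. Hence
\[
P^*V^*(s)\le xc+\sum_Cm_CU(C),
\qquad
PV^\pi(t)\ge\sum_Cm_C\big(U(C)-D\big).
\]
Subtracting, $D\le\eps+xc+(\gamma-x)D\le\eps+\gamma D+\delta(c-D)$.
\end{proof}

With the choices made in the proof of Theorem~\ref{thm:main}, this gives
\begin{align}
L(\phi,\cO_{\phi,M_\eps})&\le
 \frac{\eps_R+(|\cS|-1)\eps_T\VMax}{1-\gamma+(|\cS|-1)\eps_T},\label{eq:M2}\\
L(\phi,\cO_{\phi,\tau})&\le
 \frac{\tau\gamma|\cS|}{(1-\gamma)^2+\tau\gamma|\cS|},\\
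L(\phi,\cO_{\phi,H})&\le
 \frac{2\eps_r+\gamma\eps_p\VMax}{1-\gamma+\gamma\eps_p}.\label{eq:H2}
\end{align}
The three values of $\delta$ are $(|\cS|-1)\eps_T$, $\tau\gamma|\cS|/(1-\gamma)$, and
$\gamma\eps_p$. The first uses the fact that $T_o(s,s)=0$. Bound \eqref{eq:M2} is that
of Lobel and Parr, written as one fraction. Bound \eqref{eq:H2} is attained, as the
following variant of their tightness example shows.

\begin{example}\label{ex:tight}
Let $\RMax=1$, $\eps_r\le\frac12$, and $\eps_p\le1$. The clusters are $\{g_1,g_2\}$,
with equal weights, and $\{z\}$, where $z$ is absorbing and pays $0$. In $g_i$, action
$a$ pays $1$ and stays put. Action $b$ pays $1-2\eps_r$, moves to $z$ with probability
$\eps_p$, and otherwise stays put. The only option for $\{g_1,g_2\}$ plays $a$ in
$g_1$ and $b$ in $g_2$. Then $R_\phi$ and $T_\phi$ lie midway between the two actions,
so \eqref{eq:hom} holds. The loss in $g_2$ is
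\[
\frac1{1-\gamma}-\frac{1-2\eps_r}{1-\gamma+\gamma\eps_p}
=\frac{2\eps_r+\gamma\eps_p\VMax}{1-\gamma+\gamma\eps_p}.
\]
\end{example}

\begin{remark}\label{rem:signed}
The dissertation lets rewards lie in $[\RMin,\RMax]$, but its proof of Theorem~9.1
takes $\RMax$ to bound both their size and their range. Some such convention is
necessary. In Example~\ref{ex:tight} with $\eps_r=0<\gamma\eps_p$, subtracting $1$ from
every reward makes the right side of \eqref{eq:H} zero and leaves the loss positive.
For signed rewards, the proof in Section~\ref{sec:analysis} gives \eqref{eq:Q}
unchanged, \eqref{eq:M} with $\max|R|$ in place of $\RMax$, and, after a shift of the
rewards, \eqref{eq:H} with $\RMax-\RMin$ in place of $\RMax$.
\end{remark}

\subsection{Approximate State Abstraction}

Theorem~3.1 of \cite{abel2022}, from work with Hershkowitz and Littman \cite{ahl}, is
the counterpart of the main result for state abstraction alone. Here the abstract MDP
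has the clusters as states, actions $\cA$, rewards $\sum_{s\in B}w(s)R(s,a)$, and
transitions $\sum_{s\in B}w(s)T(B'\mid s,a)$. Let $v$ and $q$ be its optimal value and
action-value functions. Let $\pi$ play in each cluster $B$ an action that maximizes
$q(B,\cdot)$.

There are four types of abstraction. Each imposes a condition on all states $s,t$ in a
common cluster and all actions $a$.
\begin{itemize}
\item \emph{$Q^*$ type:} $|Q^*(s,a)-Q^*(t,a)|\le\eps$.
\item \emph{Model type:} $|R(s,a)-R(t,a)|\le\eps$, and
$|T(B'\mid s,a)-T(B'\mid t,a)|\le\eps$ for every cluster $B'$.
\item \emph{Multinomial and Boltzmann types:} let $f=Q^*$ or $f=e^{Q^*}$ respectively,
and write $Z(s)=\sum_af(s,a)$ and $\sigma(s,a)=f(s,a)/Z(s)$. The conditions are
$|\sigma(s,a)-\sigma(t,a)|\le\eps$ and $|Z(s)-Z(t)|\le k\eps$, for a constant $k\ge0$.
\end{itemize}

\begin{theorem}\label{thm:state}
Let $\RMax\ge1$. Then $\norm{V^*-V^\pi}\le2\eps\,\RMax\,\kappa/(1-\gamma)^2$, where,
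according to the type,
\[
\kappa_{Q^*}=1,\quad
\kappa_{\mathrm{model}}=1+\gamma(|\cS_\phi|-1),\quad
\kappa_{\mathrm{mult}}=\frac{|\cA|}{1-\gamma}+k,\quad
\kappa_{\mathrm{bolt}}=4|\cA|+k.
\]
\end{theorem}

The dissertation takes $\RMax=1$ when it discusses this theorem. A normalization is
needed, because rescaling the rewards changes the first bound quadratically and the
loss only linearly. The $Q^*$ and multinomial bounds are the printed ones. The model
bound includes the known improvement by a factor of $1-\gamma$ \cite{taiga}.

The Boltzmann bound differs from the printed one, which has
$\kappa=|\cA|/(1-\gamma)+\eps k+k$. Mine implies it when $\gamma\ge3/4$ and is never
more than four times as large. The printed bound does not hold for all $\gamma$
(Example~\ref{ex:bolt}).

The next lemma follows the proof of Hutter \cite[Theorem 7]{hutter}. The one change is
that it asks for similarity only of nearly optimal actions, which is what the
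Boltzmann type supplies.

\begin{lemma}\label{lem:near}
Let $\delta\ge0$. Suppose that $Q^*(t,a)\ge Q^*(s,a)-\delta$ whenever
$\phi(s)=\phi(t)$ and $Q^*(s,a)\ge V^*(s)-2\delta/(1-\gamma)$. Then
$\norm{V^*-V^\pi}\le2\delta/(1-\gamma)^2$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:near}]
Let $E=\norm{v\circ\phi-V^*}$ and $\bar Q(B,a)=\sum_{s\in B}w(s)Q^*(s,a)$. The Bellman
equations for $q$ and $Q^*$ give $|q-\bar Q|\le\gamma E$. The hypothesis, applied to
optimal actions, gives $|\max_a\bar Q(B,a)-V^*(t)|\le\delta$ for $t\in B$. Hence
$E\le\delta+\gamma E$, so $E\le\delta/(1-\gamma)$.

Let $b$ be the action of $\pi$ in $B$, and let $s\in B$ maximize $Q^*(s,b)$. For every
$t\in B$,
\[
Q^*(s,b)\ge\bar Q(B,b)\ge v(B)-\gamma E\ge V^*(t)-\frac{(1+\gamma)\delta}{1-\gamma}.
\]
The case $t=s$ shows that the hypothesis applies to $(s,b)$. Thus
$V^*(t)-Q^*(t,b)\le2\delta/(1-\gamma)$ for all $t\in B$. The left side is $G(t,t)$ in
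Lemma~\ref{lem:pair}, taken with the one-step models and with $\sim$ equality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:state}]
\emph{$Q^*$ type.} Use Lemma~\ref{lem:near} with $\delta=\eps$.

\emph{Multinomial type.} Use it with $\delta=\eps(|\cA|\VMax+k)$, which bounds
\[
Q^*(s,a)-Q^*(t,a)=\big(\sigma(s,a)-\sigma(t,a)\big)Z(s)+\sigma(t,a)\big(Z(s)-Z(t)\big).
\]

\emph{Boltzmann type.} Let $x=\eps|\cA|$ and $\delta=4x+k\eps$. If $2\delta\ge1-\gamma$,
the claimed bound is at least $\VMax$ and so holds. Otherwise $x<1/8$, and any pair
$(s,a)$ in the hypothesis of Lemma~\ref{lem:near} has $Q^*(s,a)\ge V^*(s)-1$. Then
$\sigma(s,a)\ge1/(e|\cA|)$, so $\sigma(t,a)/\sigma(s,a)\ge1-ex$. As $Z(t)\ge1$,
\[
Q^*(s,a)-Q^*(t,a)=\ln\frac{\sigma(s,a)}{\sigma(t,a)}+\ln\frac{Z(s)}{Z(t)}
\le-\ln(1-ex)+k\eps\le\delta .
\]
The last step holds because $-\ln(1-ex)$ is convex, vanishes at $x=0$, and is below
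$1/2$ at $x=1/8$. So the lemma applies.

\emph{Model type.} This is the standard argument \cite{jiang}. A difference of two
distributions on $\cS_\phi$ has at most $|\cS_\phi|-1$ entries of either sign, and
$0\le v\le\VMax$. So for all $s$ and $a$,
\[
\Big|R(s,a)+\gamma\sum_{B'}T(B'\mid s,a)v(B')-q(\phi(s),a)\Big|
\le\rho:=\eps+\gamma(|\cS_\phi|-1)\eps\VMax .
\]
Maximizing over $a$ gives $\norm{V-v\circ\phi}\le\rho+\gamma\norm{V-v\circ\phi}$ for
$V=V^*$, and setting $a=\pi(s)$ gives the same for $V=V^\pi$. Hence
$\norm{V^*-V^\pi}\le2\rho/(1-\gamma)$, and
$\rho\le\eps\,\VMax\,\kappa_{\mathrm{model}}$.
\end{proof}

\begin{example}\label{ex:bolt}
Take $\gamma=0$, two actions, and one cluster $\{s,t\}$ with $w(s)=1$. Let
$R=0.6+\ln(2\sigma)$, where $\sigma(s,\cdot)=(0.499,0.501)$ and
$\sigma(t,\cdot)=(0.699,0.301)$. All rewards lie in $[0,1]$ and $Z(s)=Z(t)$, so this
abstraction has Boltzmann type with $\eps=0.2$ and $k=0$. The policy $\pi$ plays the
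second action and loses $\ln(699/301)>0.84$ in $t$. The bound printed in
\cite[Theorem 3.1]{abel2022} is $2\eps|\cA|=0.8$.
\end{example}

\section{Conclusion}

The four classes in Abel's main result preserve value for a common reason. At the worst
pair of equivalent states, the gap in value is at most a local error plus $\gamma$ times
that same gap. A class determines only which states count as equivalent, where the
return is split, and how the local error is estimated. To analyze a further class of
state-action abstractions by this method, it is enough to make those three choices.

\end{document}
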